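# Tight Verification of Perfect Bayesian Equilibria in Sequential Auctions with Interdependent Types

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to certify that piecewise-constant, finite-memory strategies form an $\varepsilon$-perfect Bayesian equilibrium of a $T$-round auction with continuous types and bids. Thoma, Bosshard and Seuken bound the utility loss for independent types, linear values, pure strategies, deterministic mechanisms and public beliefs. We prove a verification theorem that allows correlated types (under a common-support condition), interdependent nonlinear values, finitely supported randomization and private feedback. It turns the losses of finitely many *test types* in a cell of the type space into a bound for the whole cell. In the earlier setting it returns the exact loss, which can be $T$ times smaller than the earlier bound. For bounded payments it is best possible in the worst case over auctions, for every such prior, value function and test set. If, in addition, the values and a positive prior density are analytic on a box, accuracy $\delta$ takes $\Theta(\delta^{-k/2})$ test types in a cell, where $k$ is the dimension of an explicit set of extreme points. Finally, for continuous values and a continuous positive density on a box, arbitrarily small certificates exist whenever each round has finitely many bids or is a two-bidder first- or second-price auction with capped bids and fixed tie-breaking.

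## 1 Introduction

Many markets sell their goods one lot after another. The outcome of an early lot then tells each bidder something about the competition for later ones. When the goods are timber or mineral rights, it also tells her something about what they are worth, because the bidders hold correlated estimates of the same quantities.

### 1.1 Equilibrium Verification in Auctions

Equilibria of such auctions are rarely known in closed form, and numerical solvers need not converge. A computed profile therefore needs a certificate: a bound on what any type can gain by deviating after any history.

Thoma, Bosshard and Seuken (2025, Theorem 2), henceforth TBS, give such a certificate for perfect Bayesian equilibria (PBEs). They compute the largest one-round gain at the vertices of a partition of the type space and add these gains along a worst sequence of public beliefs. Their proof needs expected utility to be linear in the bidder's own type. This fails under correlation, because the type also changes her beliefs. TBS list interdependent types and mixed strategies as open problems.

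### 1.2 Our Contribution

We keep piecewise-constant strategies with finite memory. We allow correlated types, interdependent values, private feedback, and finitely supported randomization by both bidders and auctioneer. Throughout, the types in one cell must agree on which cells of the opponents are possible. We prove three results.

First, we bound the loss on a cell in terms of the losses at an arbitrary finite set of test types in it (Theorem 1). For a given range of total payments, the bound does not depend on the number of rounds or on how unlikely a history is. When this range is finite, the bound is exactly the worst case over all auctions. In the model of TBS, our theorem is an equality for every auction (Corollary 1).

Second, for analytic environments with bounded payments, we determine up to a constant factor how many test types a cell needs for a given worst-case accuracy (Theorem 2). Arbitrarily weak correlation can raise this number from a constant to $\Theta(\delta^{-d/2})$ for $d$-dimensional types.

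Third, for continuous values and a continuous positive density on a box, we show that profiles with arbitrarily small certificates exist if every round has finite bid sets or is a standard auction between two bidders with capped bids (Theorem 3).

Like TBS, we treat expectations and the maximization over a single round's bid as exact operations. We make no claim of polynomial running time.

## 2 Related Work

### 2.1 Equilibrium Verification

Bosshard et al. (2020) introduced verification at the vertices of a partition for single-round auctions with independent types. TBS extend their convexity argument to several rounds, and our work builds on both papers.

Pieroth and Sandholm (2024) give sample-based guarantees for single-round auctions. These are ex interim for independent priors and ex ante for interdependent ones. Pieroth, Kohring and Bichler (2023) verify ex-ante Nash equilibria of multi-stage games asymptotically, under continuity assumptions. Konicki, Chakraborty and Wellman (2026) compute and check PBEs of finite games.

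Myerson and Reny (2020) and Greinecker, Meier and Podczeck (2026) study existence in infinite dynamic games. For finite bid sets, existence is in the spirit of that literature. The two-bidder rounds in Theorem 3 have discontinuous payoffs and exactly observed continuous bids, which the latter paper excludes.

### 2.2 Techniques

Backward induction on a single agent's beliefs is standard (Smallwood and Sondik 1973), as is moving a density into the payoffs (Milgrom and Weber 1985). Our worst-case auction separates types by a side bet, following the idea of Crémer and McLean (1988) and McAfee and Reny (1992).

Square-root rates in polytope approximation go back to Dudley (1974) and Bronshtein and Ivanov (1975). Lower bounds through farthest points are due to Schneider and Wieacker (1981). We combine that idea with the Yomdin–Gromov parametrization theorem, in the form proved by Pila and Wilkie (2006).

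## 3 Preliminaries

### 3.1 Formal Model

There are $n\ge2$ bidders with types $\theta_i\in\Theta_i\subseteq\mathbb R^{d_i}$, drawn from a joint prior. We fix a conditional distribution of $\theta_{-i}$ for every $\theta_i$. The final allocation lies in a finite set $X$ and may record when each item was sold. Bidder $i$ has a conditionally integrable value $v_i(\theta_i,\theta_{-i},x)$, and her utility is her value minus her payments. We call the prior and the values the *environment*.

An *auction* has $T$ rounds. Round $t$ starts from a public state $x_{t-1}$ in a finite set, which records past allocations, and $x_T\in X$. Bidders bid simultaneously, from sets that may depend on the state. The auctioneer tosses an independent coin with finitely many outcomes.

The state, the bids and the coin determine $x_t$, the payments, and a message $a_{i,t}$ to each bidder. Bidder $i$ observes $o=(x_t,a_{i,t})$, which includes anything she learns about her payment.

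The auction has *payment range* $P\in(0,\infty]$ if any two continuations from the same point differ by at most $P$ in each bidder's total payment.

### 3.2 Strategies and Beliefs

Each $\Theta_i$ has a fixed finite partition into measurable *cells*. Bidder $i$ keeps a memory $m_i$ in a finite set and updates it by a function of the round, her memory, her bid and her observation. Her strategy $\sigma_i$ draws a bid from a finitely supported distribution that depends only on the round, the state, her memory and her cell. Deviations are not restricted in these ways.

From now on, fix a bidder $i$ and one of her cells $Q$, and write $\theta$ for her type. Fix a reference allocation $x^\circ\in X$. For a profile $C$ of opponents' cells, define

$$
p_C(\theta)=\Pr(\theta_{-i}\in C\mid\theta),\qquad
y_{C,x}(\theta)=\mathbb E\big[(v_i(\theta,\theta_{-i},x)-v_i(\theta,\theta_{-i},x^\circ))\,\mathbf 1_{\theta_{-i}\in C}\,\big|\,\theta\big].
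$$

**Assumption (Common support).** The set $\mathcal C$ of profiles $C$ with $p_C(\theta)>0$ is the same for all $\theta\in Q$.

This holds for independent types and for positive densities. We call $\phi(\theta)=(p_C(\theta),y_{C,x}(\theta))_{C\in\mathcal C,\,x\in X}$ the *feature vector* of $\theta$.

**Definition 1 (Belief state).** A belief state is a tuple $\beta=(t,x_{t-1},m_i,\lambda)$, where $\lambda$ is a nonzero, nonnegative weight function on pairs $(C,m_{-i})$. At $\beta$, type $\theta$ gives the pair $(C,m_{-i})$ probability

$$
\frac{\lambda(C,m_{-i})\,p_C(\theta)}{Z(\theta|\beta)},\qquad\text{where } Z(\theta|\beta)=\sum_{C,m_{-i}}\lambda(C,m_{-i})\,p_C(\theta).
$$

Given this pair, she believes that $\theta_{-i}$ follows the prior conditioned on $\theta$ and $C$.

Initially, $\lambda$ is $1$ at the initial memories and $0$ elsewhere. On the path of play, Bayes' rule forces beliefs to have this form. Off the path, the definition lets a surprise reweight the cells but not the types within a cell, as in TBS.

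### 3.3 Utility and Equilibrium

A *finite assessment* consists of strategies as above and a belief state for every bidder, cell and private history, with only finitely many states used. Let $\mathcal B$ be the set of states used for $Q$.

The *utility loss* $l(\theta|\beta)$ is the supremum of the expected gain from replacing $\sigma_i$ by any continuation strategy at $\beta$. For $W\subseteq Q$, let

$$
\varepsilon(W)=\sup_{\theta\in W}\ \max_{\beta\in\mathcal B}\ l(\theta|\beta).
$$

**Definition 2 ($\varepsilon$-PBE).** A finite assessment is *Bayesian* if its initial beliefs are correct and each bidder applies Bayes' rule whenever her observation has positive probability given her belief and her own bid. It is an $\varepsilon$-PBE if, in addition, $\varepsilon(Q)\le\varepsilon$ for all bidders and cells.

Our bounds on the loss hold for all finite assessments, Bayesian or not. They therefore cover every profile considered by TBS, with the public belief state serving as each bidder's memory.

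When $\phi$ extends continuously to the closure of $Q$ with all $p_C>0$, we replace $Q$ by its closure and let boundary types bid as the cell does. This leaves $\varepsilon(Q)$ unchanged, because the loss is a supremum of continuous functions of $\phi$ (Lemma 1 in the appendix).

## 4 Belief-State Representation

A deviating bidder may learn things that the public does not. We therefore follow her own posterior.

A *scenario* at $\beta$ is a tuple $s=(C,m_{-i},b_{-i},\omega)$, where $b_{-i}$ is in the support of the opponents' strategies and $\omega$ is a coin outcome. Its weight $\lambda(s)$ is $\lambda(C,m_{-i})$ times the probabilities of $b_{-i}$ and $\omega$. Together with $i$'s bid $b$, a scenario determines her payment $\pi(s,b)$, her observation and all new memories.

Let $\lambda^{b,o}(C,m'_{-i})$ be the total weight of the scenarios with profile $C$ that produce the observation $o$ and the memories $m'_{-i}$. If $\lambda^{b,o}\neq0$, it defines the *Bayesian successor* $\beta^{b,o}$. Types in $Q$ may hold different beliefs, but they share this update.

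**Proposition 1.** A finite set of belief states has only finitely many iterated Bayesian successors, even if the bid sets are infinite.

In particular, an assessment is finite if it uses Bayes' rule where possible and otherwise picks weights from a finite list.

Next, define $V$ and $U$ by backward induction. After the last round, at final allocation $x$, both equal $\sum\lambda(C,m_{-i})\,y_{C,x}(\theta)$. For earlier states, put

$$
(\mathcal T_bF)(\theta|\beta)=-\sum_s\lambda(s)\,p_C(\theta)\,\pi(s,b)+\sum_{o:\,\lambda^{b,o}\ne0}F(\theta|\beta^{b,o}),
$$

$$
V=\sup_b\mathcal T_bV,\qquad U=\sum_b\sigma_i(b)\,\mathcal T_bU. \tag{1}
$$

**Proposition 2.** For all $\theta\in Q$ and all $\beta$, we have $l(\theta|\beta)=\big(V(\theta|\beta)-U(\theta|\beta)\big)/Z(\theta|\beta)$.

All proofs are in Appendix A.

## 5 Equilibrium Verification

Propositions 1 and 2 give $\varepsilon(W)$ for a finite set $W$ from finitely many one-round maximizations. It remains to pass from $W$ to the whole cell.

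### 5.1 Bounding the Utility Loss

We imitate a type by a nonnegative combination of test types and charge for the mismatch. For $c\in\mathbb R^W_{\ge0}$, write $(p^c,y^c)=\sum_{w}c_w\phi(w)$. Let $\operatorname{osc}_x$ denote the maximum over $x$ minus the minimum over $x$. For $0\le e<\infty$, define

$$
\Psi_W(\theta,e)=\inf_{c\ge0}\ \max_{C\in\mathcal C}\ 
\frac{e\,p^c_C+P\,\lvert p_C(\theta)-p^c_C\rvert+\operatorname{osc}_x\big(y_{C,x}(\theta)-y^c_{C,x}\big)}{p_C(\theta)}. \tag{2}
$$

We use the conventions $\infty\cdot0=0$ and $\Psi_W(\theta,\infty)=\infty$. The function $\Psi_W$ depends only on the environment, the partitions, $W$ and $P$.

**Theorem 1 (Tight $\varepsilon$-PBE Verification).** Fix an environment and partitions with common support, a cell $Q$, and a nonempty finite set $W\subseteq Q$.

**(a)** For every auction with payment range $P$ and every finite assessment,

$$
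\varepsilon(W)\ \le\ \varepsilon(Q)\ \le\ \sup_{\theta\in Q}\Psi_W\big(\theta,\varepsilon(W)\big).
$$

**(b)** Let $P<\infty$, $\theta\in Q$ and $0\le e<\infty$. There are a two-round auction with payment range $P$ and a finite Bayesian assessment in pure strategies such that $\varepsilon(W)\le e$, while type $\theta$ has loss exactly $\Psi_W(\theta,e)$ at a history on the path of play.

**(c)** The equality $\varepsilon(Q)=\varepsilon(W)$ holds for all auctions with payment range $P$ and all finite assessments if and only if $\phi(Q)\subseteq\operatorname{conv}\phi(W)$.

A finite Bayesian assessment is thus an $\varepsilon$-PBE, where $\varepsilon$ is the largest upper bound in (a) over all bidders and cells. By (b), knowing only the environment, the partitions, a finite $P$ and that $\varepsilon(W)\le e$, one cannot infer a smaller bound for the cell. The proof of (b) reads a dual solution of (2) as an auction.

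**Corollary 1 (Exact verification).** Suppose the cells are boxes and, on each closed cell, some positive function $h$ makes $h\phi$ affine in each coordinate of $\theta$. Then, for every auction and every finite assessment, the largest utility loss equals

$$
\max_i\ \max_Q\ \max_{w\in\operatorname{Vert}(Q)}\ \max_{\beta\in\mathcal B}\ \frac{V(w|\beta)-U(w|\beta)}{Z(w|\beta)}.
$$

No bound on payments is needed here. In the model of TBS, $p$ is constant and $y$ is affine, so the hypothesis holds. It also holds for any positive density that is constant on products of cells, together with interdependent values that are affine in the bidder's own type.

**Corollary 2 (Smooth environments).** Let the type space be a compact box, let the density be positive, and let the density and values be $C^2$. Let $P<\infty$. There is a constant $L$, depending only on the environment and $P$, such that every box cell satisfies

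$$
\varepsilon(\operatorname{Vert}(Q))\le\varepsilon(Q)\le\varepsilon(\operatorname{Vert}(Q))+L\operatorname{diam}(Q)^2 .
$$

### 5.2 Verification Procedure

For each bidder and cell, proceed as follows.

1. Close $\mathcal B$ under Bayesian successors.
2. Evaluate (1) at every test type, starting from the last round.
3. Obtain $\varepsilon(W)$ from Proposition 2 and apply Theorem 1(a). Any choice of $c$ in (2) gives a valid bound.

The closure in step 1 can be exponentially large. In the setting of TBS, however, suppose that the public belief about a bidder's opponents equals her posterior after each of her possible bids. Then the successors are public belief states, up to a scaling of $\lambda$. The procedure uses one maximization for each vertex of each cell at each public belief state, just as theirs does.

### 5.3 The Number of Test Types

Fix the environment, the partitions, $Q$ and $P<\infty$. Let $\Gamma(W)$ be the supremum of $\varepsilon(Q)-\varepsilon(W)$ over all auctions with payment range $P$ and all finite assessments. Let $N(\delta)$ be the least size of a nonempty set $W\subseteq Q$ with $\Gamma(W)\le\delta$.

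**Theorem 2 (Optimal Number of Test Types).** Let $Q$ be a compact box, and let $\phi$ be the restriction to $Q$ of a real analytic map on a neighborhood of $Q$. Let $k\in\{0,\dots,d_i\}$ be the dimension of the set of extreme points of $\operatorname{conv}\phi(Q)$. Then

$$
N(\delta)=\Theta(\delta^{-k/2})\qquad\text{as }\delta\to0 .
$$

A finite set $W$ with $\Gamma(W)=0$ exists if and only if $k=0$.

The constants depend on the fixed data. The hypothesis on $\phi$ holds if the density is positive and the density and values extend analytically to a neighborhood of a compact box of type profiles. The model of TBS has $k=0$. Example 3 shows that every value of $k$ occurs.

### 5.4 Existence of Small Certificates

We now show that, in a class of auctions, some profile passes verification at any prescribed accuracy. Call a round, at a given state, *discrete* if all bid sets are finite. Call it a *duel* if the following hold.

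- Only two bidders have a choice, and each bids in an interval $[0,H]$.
- The higher bid wins, and ties go to a fixed *favored* bidder. The next state is determined by the winner and reveals her.
- Only the winner pays, under the first-price or the second-price rule.
- Each bidder's message lists a subset of the two bids. Which bids are listed depends only on the recipient and the winner.

The two bidders and the rules may vary with the round and the state.

**Theorem 3 (Small Certificates).** Let the type space be a compact box, the density continuous and positive, and the values continuous. Suppose every round is discrete or a duel. For every $\delta>0$, there are partitions into boxes and a finite Bayesian assessment for which the upper bound in Theorem 1(a), with any single test type per cell, is at most $\delta$ in every cell. In particular, the auction has a $\delta$-PBE.

This covers the sequential Local-Local-Global format studied by TBS, with capped bids and with ties and announcements as above. The strategies may be mixed. We do not claim that iterated best responses find them.

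## 6 Examples

**Example 1 (A gap of $T$).** Sell $T$ identical items by first-price auctions with reserve price $1/2$. One bidder wants a single item and has value $\theta\in[0,1]$. The others have value zero, and everyone always bids $0$.

As long as she has no item, type $1$ has a one-round gain of $1/2$ in every round. The bound of TBS is therefore $T/2$. She can collect this gain only once, and Corollary 1 returns the true loss $1/2$.

**Example 2 (Learning from a deviation).** Sell two items by first-price auctions, announce the winning bids, and break ties for bidder 1. Values are additive, with independent per-item values $\theta_1\sim U[2,3]$ and $\theta_2\sim U[0,1]$. Bidder 1 always bids $1$. Bidder 2 always bids $0$ if $\theta_2<1/2$ and $1$ otherwise. Public beliefs stay at the prior after every history. This obeys Bayes' rule on the path and is one of the off-path choices that TBS allow.

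Under the prior, bidder 1 has no one-round gain, since $\theta_1/2\le\theta_1-1$. Bidder 2 can win only by paying more than her value. The bound of TBS is therefore $0$.

However, type $\theta_1=2$ can bid $0$ first, which earns $1$ in expectation and reveals her opponent's cell. She then matches the opponent's bid and earns another $3/2$. Her loss at the initial history is at least $5/2-2=1/2$.

The theorem of TBS thus needs a further condition on off-path beliefs, such as the one in Section 5.2. The update rule they describe for their experiments reasons along these lines. Theorem 1 needs no such condition.

**Example 3 (Weak correlation).** Two bidders have additive private values $\theta_1,\theta_2\in[0,1]^d$ for $d$ items. For $0<\rho<1$ and $0\le k\le d$, let the density be

$$
\prod_{j\le k}\big(1+\rho(2\theta_{1j}-1)(2\theta_{2j}-1)\big).
$$

Partition bidder 2's types by a grid with at least two intervals per axis. Let $Q$ be a box cell of bidder 1, and let $x^\circ$ give her nothing.

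Let $x$ give her only item $j$, so that $y_{C,x}=\theta_{1j}p_C$. Summing this over all $C$ yields $\theta_{1j}$. For $j\le k$, summing it over the cells in the lowest interval of axis $j$ yields a polynomial of degree exactly two in $\theta_{1j}$. Hence all coordinates, and the squares of the first $k$, are affine functions of $\phi$.

If the last $d-k$ coordinates of $w\in Q$ are endpoints, the function $\sum_{j\le k}(\theta_{1j}-w_j)^2+\sum_{j>k}|\theta_{1j}-w_j|$ is therefore affine in $\phi$ on $Q$. It is nonnegative and vanishes only at $w$, so $\phi(w)$ is extreme. No other type is extreme, because $\phi$ is injective and affine in the last $d-k$ coordinates. Theorem 2 gives $N(\delta)=\Theta(\delta^{-k/2})$, however small $\rho$ is.

## 7 Conclusion

For piecewise-constant strategies with finite memory and common support, the accuracy of verification depends on how well the feature vectors of the test types span those of their cell. This gives the exact loss in the model of TBS and a worst-case optimal bound under correlation with bounded payments.

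Two questions remain. Our lower bounds range over all mechanisms, so a particular format may need fewer test types. We also do not know whether Theorem 3 extends to rounds in which three or more bidders submit continuous bids.

## Appendix A: Proofs

### Proof of Proposition 1

There are finitely many scenarios at $\beta$. The function $\lambda^{b,o}$ is determined by the set of scenarios that produce $o$ and by the opponents' new memories in each of them. There are finitely many possibilities for these data, for the new public state and for $i$'s new memory. So $\beta$ has finitely many successors. Apply this at most $T$ times. ∎

### Proof of Proposition 2

Subtract $v_i(\theta,\theta_{-i},x^\circ)$ from the utility, which changes no gain, and multiply expected utilities at $\beta$ by $Z(\theta|\beta)$. Given $(C,m_{-i})$, future play is independent of the position of $\theta_{-i}$ in $C$. The scaled utility at a terminal state is therefore the terminal value of $V$ and $U$.

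At an earlier state, a pure continuation consists of a bid $b$ and a separate continuation after each of the finitely many observations with $\lambda^{b,o}\ne0$. Its scaled utility is the payment term of $\mathcal T_b$ plus the sum of the scaled utilities at the states $\beta^{b,o}$. These continuations can be optimized separately, and randomizing over $b$ only averages the results.

By induction, $V$ is the supremum of the scaled utility and $U$ is the scaled utility of $\sigma_i$. ∎

### Proof of Theorem 1

For a tuple $z=(C,x,x',r)$ with $r\in\mathbb R$, put

$$
g_z(\theta)=y_{C,x}(\theta)-y_{C,x'}(\theta)+r\,p_C(\theta),\qquad p_z(\theta)=p_C(\theta).
$$

**Lemma 1.** For every belief state $\beta$ and pure continuation $\tau$, there are finitely supported weights $\alpha_z\ge0$ on tuples with $|r|\le P$ such that every $\theta\in Q$ gains exactly

$$
\frac{\sum_z\alpha_z\,g_z(\theta)}{\sum_z\alpha_z\,p_z(\theta)} \tag{3}
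$$

by using $\tau$ instead of $\sigma_i$ at $\beta$.

*Proof.* From each pair $(C,m_{-i})$, run the rest of the auction twice, independently, once with $\tau$ and once with $\sigma_i$. Let $x$ and $x'$ be the respective final allocations. Let $r$ be $i$'s payment in the second run minus her payment in the first.

The law of $(x,x',r)$ has finite support and depends on neither $\theta\in Q$ nor $\theta_{-i}\in C$. Define

$$
\alpha_{(C,x,x',r)}=\sum_{m_{-i}}\lambda(C,m_{-i})\Pr(x,x',r\mid C,m_{-i}).
$$

The denominator of (3) is then $Z(\theta|\beta)$, and the numerator is $Z(\theta|\beta)$ times the expected gain. ∎

**Part (a).** The first inequality holds because $W\subseteq Q$. For the second, assume $e=\varepsilon(W)<\infty$. Fix $\theta$ and $c\ge0$ for which the maximum in (2) is a finite number $\psi$. For every $z$ with $|r|\le P$,

$$
g_z(\theta)\ \le\ \psi\,p_z(\theta)+\sum_{w\in W}c_w\big(g_z(w)-e\,p_z(w)\big). \tag{4}
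$$

Indeed, $g_z(\theta)-\sum_wc_wg_z(w)$ is at most the sum of the last two terms in the numerator of (2).

Take $\beta\in\mathcal B$ and a pure continuation $\tau$, and sum (4) with the weights of Lemma 1. Each test type gains at most $e$ from $\tau$, so $\sum_z\alpha_z(g_z(w)-e\,p_z(w))\le0$ for all $w$. Hence $\theta$ gains at most $\psi$. Pure continuations suffice by the proof of Proposition 2. Take the supremum over $\tau$ and $\beta$, and the infimum over $c$.

**Part (b).** Restrict $z$ to the finite set $\mathcal C\times X\times X\times\{-P,P\}$. Maximizing over $x$, $x'$ and $r$ shows that $\Psi_W(\theta,e)$ is the value of the linear program that minimizes $\psi$ subject to (4) and $c\ge0$.

This program is feasible and bounded below by $0$. By strong duality, there are $\alpha_z\ge0$ with

$$
\sum_z\alpha_zp_z(\theta)=1,\qquad\sum_z\alpha_zg_z(\theta)=\Psi_W(\theta,e),\qquad\sum_z\alpha_z\big(g_z(w)-e\,p_z(w)\big)\le0\quad(w\in W). \tag{5}
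$$

Let $\alpha_C$ be the total weight of the tuples with first entry $C$. Choose $\xi>0$ with $\xi\alpha_C\le1/2$ for all $C$, and number each opponent's cells by positive integers. The auction is as follows.

- *Round 1.* If the opponents' bids are the numbers of a profile $C\in\mathcal C$, the auctioneer announces "go" with probability $\xi\alpha_C$. In all other cases he announces "stop". Nothing is allocated or charged.
- *Round 2.* If the opponents' bids are the numbers of a profile $C$ with $\alpha_C>0$, he draws $z=(C,x,x',r)$ with probability $\alpha_z/\alpha_C$. If $i$ bids $0$, he implements $x'$ and charges her $\max(r,0)$. Otherwise he implements $x$ and charges her $\max(-r,0)$. For any other bids of the opponents, he implements $x^\circ$ at no charge.

The opponents never pay. They bid their cell numbers in round 1 and after "go", and they bid $0$ after "stop". Bidder $i$ always bids $0$. Beliefs follow Bayes' rule, with fixed weights wherever it does not apply. This assessment is finite by Proposition 1.

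After "go", which has positive probability, $i$'s weight on $C$ is proportional to $\alpha_C$. Each type in $Q$ then has loss equal to the positive part of (3). By (5), this is $\Psi_W(\theta,e)$ for $\theta$ and at most $e$ for each test type.

After "stop", the loss is zero. Her first-round bid has no effect, so her initial loss is the probability of "go" times her loss after "go". Thus $\varepsilon(W)\le e$.

**Part (c).** If $\phi(\theta)=\sum_wc_w\phi(w)$ with $c\ge0$, then (2) gives $\Psi_W(\theta,e)\le e$. Sufficiency follows from (a).

For necessity, we may assume $P<\infty$, since an auction with a finite payment range also has payment range $\infty$. By (b) with $e=0$, the assumed equality forces $\Psi_W(\theta,0)=0$ for all $\theta$.

The linear program attains its minimum. So some $c\ge0$ has $p^c=p(\theta)$ and makes $y_{C,x}(\theta)-y^c_{C,x}$ constant in $x$. This constant is $0$, because $y_{C,x^\circ}=0$. Summing $p_C^c=p_C(\theta)$ over $C$ gives $\sum_wc_w=1$. Hence $\phi(\theta)\in\operatorname{conv}\phi(W)$. ∎

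### Proofs of Corollaries 1 and 2

Let $c_w\ge0$ be the multilinear interpolation weights of $\theta$ at the vertices of $Q$.

For Corollary 1, we have $\phi(\theta)=\sum_w\big(c_wh(w)/h(\theta)\big)\phi(w)$. These coefficients sum to one because $\sum_Cp_C=1$. Apply Theorem 1(c) and Proposition 2.

For Corollary 2, let $R$ bound the difference in value between any two allocations. Every loss is at most $P+R$.

The conditional density is $C^2$ and bounded away from zero. Thus $p_C$ is at least a constant times the volume of $C$, while the second derivatives of $p_C$ and $y_{C,x}$ are at most a constant times that volume in absolute value. These derivatives are therefore bounded by $\kappa\min_Qp_C$, where $\kappa$ depends only on the environment.

Interpolating one coordinate at a time bounds both $|p_C(\theta)-p_C^c|$ and $|y_{C,x}(\theta)-y^c_{C,x}|$ by $\kappa\,p_C(\theta)\operatorname{diam}(Q)^2/8$. Substituting in (2) proves the claim with $L=(2P+R+2)\kappa/8$. ∎

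### Proof of Theorem 2

Let $K=\operatorname{conv}\phi(Q)$ and $D(W)=\max_{\theta\in Q}\operatorname{dist}\big(\phi(\theta),\operatorname{conv}\phi(W)\big)$, in the Euclidean norm.

**Lemma 2.** There are constants $A_1,A_2>0$ such that $A_1D(W)\le\Gamma(W)\le A_2D(W)$ for all nonempty finite $W\subseteq Q$.

*Proof.* By compactness, $\phi$ is bounded on $Q$ and $p_{\min}=\min_{C,\theta}p_C(\theta)$ is positive. By Lemma 1, all losses are at most a constant $e_{\max}$. Use in (2) the convex weights of a point of $\operatorname{conv}\phi(W)$ nearest to $\phi(\theta)$. For $e\le e_{\max}$, this gives

$$
\Psi_W(\theta,e)\le e+(e_{\max}+P+2)\,D(W)/p_{\min}.
$$

Theorem 1(a) yields the upper bound.

For the lower bound, fix $\theta$ and let $c$ attain $\psi=\Psi_W(\theta,0)$. Theorem 1(b) gives $\psi\le\Gamma(W)$. From (2) and $y_{C,x^\circ}=0$,

$$
|p_C(\theta)-p_C^c|\le\psi\,p_C(\theta)/P,\qquad|y_{C,x}(\theta)-y^c_{C,x}|\le\psi\,p_C(\theta).
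$$

Summing the first inequality over $C$ shows that $S=\sum_wc_w$ satisfies $|S-1|\le\psi/P$. Write $(p^c,y^c)=Sq$ with $q\in\operatorname{conv}\phi(W)$. Then

$$
\|\phi(\theta)-q\|\le\|\phi(\theta)-Sq\|+|S-1|\,\|q\|=O(\psi),
$$

uniformly in $\theta$ and $W$. ∎

We use three published facts. *Definable* refers to the o-minimal structure $\mathbb R_{\rm an}$. It contains the semialgebraic sets and the graphs of analytic maps restricted to compact boxes, and it is closed under first-order definitions.

- **(F1)** A definable set is a finite disjoint union of definable embedded $C^2$ submanifolds. A nonempty definable set $A$ has $\dim(\bar A\setminus A)<\dim A$, and definable maps do not increase dimension (van den Dries and Miller 1996).
- **(F2)** A bounded definable set of dimension $k\ge1$ is the union of the images of finitely many $C^2$ maps on $(0,1)^k$ with bounded first and second derivatives (Pila and Wilkie 2006, Theorem 2.3).
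- **(F3)** The exposed points of a compact convex set in Euclidean space are dense in its extreme points (Straszewicz's theorem; Rockafellar 1970, Theorem 18.6).

By Carathéodory's theorem, $K$ is definable, and hence so is its set of extreme points. Let $E$ be the closure of that set. Then $E\subseteq\phi(Q)$, $\operatorname{conv}E=K$ and $\dim E=k\le d_i$.

If $k=0$, then $E$ is finite, and one preimage of each of its points gives $D(W)=0$. Assume from now on that $k\ge1$.

**Upper bound.** Cover $E$ by the maps of (F2). They are Lipschitz, so they extend to $[0,1]^k$ with values in $E$. Take their values on a grid of mesh $1/J$, and let $W$ contain one preimage under $\phi$ of each value. Then $|W|=O(J^k)$.

By multilinear interpolation, every point of $E$ lies within $O(J^{-2})$ of $\operatorname{conv}\phi(W)$. By convexity, so does every point of $K$. Lemma 2 gives $N(\delta)=O(\delta^{-k/2})$.

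**Lower bound.** We find a $k$-dimensional patch of $E$ along which $K$ is uniformly curved.

By (F1), some $k$-dimensional piece of $E$ has a point outside the closures of the other pieces. So there is an open set $O$ such that $E\cap O$ is a nonempty $k$-dimensional $C^2$ submanifold. By (F3), $E\cap O$ contains the unique maximizer over $K$ of some linear function $\langle\nu_0,\cdot\rangle$.

By compactness, for small $\eta>0$, a maximizer $q_*$ of $\langle\nu_0,q\rangle+\eta\|q\|^2$ over $E$ lies in $O$. With $\nu_*=\nu_0+2\eta q_*$, maximality reads

$$
\langle\nu_*,q_*-q\rangle\ge\eta\|q_*-q\|^2\qquad(q\in E). \tag{6}
$$

Let $\gamma$ be a bi-Lipschitz $C^2$ chart from a ball in $\mathbb R^k$ onto a neighborhood of $q_*$ in $E$, with $\gamma(0)=q_*$. Let $\nu(u)$ be the orthogonal projection of $\nu_*$ onto the normal space at $\gamma(u)$. It is continuous in $u$, and (6) implies $\nu(0)=\nu_*$.

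The function $u'\mapsto\langle\nu(u),\gamma(u)-\gamma(u')\rangle$ and its gradient vanish at $u'=u$. By (6), its Hessian is positive definite at $u=u'=0$. The Hessian is therefore uniformly positive definite for $\|u\|,\|u'\|\le r_0$, for some $r_0>0$. Hence, for some $a>0$,

$$
\langle\nu(u),\gamma(u)-q\rangle\ge a\|\gamma(u)-q\|^2 \tag{7}
$$

whenever $\|u\|\le r_0$ and $q=\gamma(u')$ with $\|u'\|<r_0$.

The rest of $E$ is compact, and on it the left side of (6) is bounded away from zero. The same then holds for the left side of (7) when $\|u\|\le r_1$, for some $r_1\in(0,r_0]$. After decreasing $a$, inequality (7) holds for all $\|u\|\le r_1$ and all $q\in E$. For fixed $u$ it defines a convex set of points $q$, so it holds on all of $K$.

Now take any nonempty finite $W$ and any $\|u\|\le r_1$. Some point of $\operatorname{conv}\phi(W)$ lies within $D(W)$ of $\gamma(u)$. Therefore some $w\in W$ has $\langle\nu(u),\gamma(u)-\phi(w)\rangle\le\|\nu_*\|D(W)$. By (7),

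$$
\|\gamma(u)-\phi(w)\|\le\sqrt{\|\nu_*\|D(W)/a}.
$$

So $|W|$ balls of this radius cover a fixed bi-Lipschitz image of a $k$-dimensional ball. This forces $D(W)>0$ and, by comparing volumes in the chart, $|W|=\Omega(D(W)^{-k/2})$. Lemma 2 completes the proof. ∎

### Proof of Theorem 3

The auction has a finite payment range $P$. Fix a small $\eta>0$.

**Step 1: Cells.** The conditional densities are bounded away from zero. They and their products with the values are uniformly continuous. We can therefore choose partitions into boxes so fine that any two types $\theta,\theta'$ in one cell satisfy

$$
|p_C(\theta)-p_C(\theta')|\le\eta\,p_C(\theta),\qquad|y_{C,x}(\theta)-y_{C,x}(\theta')|\le\eta\,p_C(\theta). \tag{8}
$$

Let $\bar\phi=(\bar p,\bar y)$ be the prior mean of $\phi$ on the cell. By averaging, (8) also holds with $\bar\phi$ in place of $\phi(\theta')$.

**Step 2: Bids.** In each duel, fix a finite grid of mesh at most $\eta$ that contains $0$ and $H$. Round the favored bidder's bids down to the grid and the other bidder's bids up.

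For a grid point $g$, we have $b\ge g$ exactly when $b$ rounded down is at least $g$. Likewise, $b>g$ exactly when $b$ rounded up exceeds $g$. So if at least one of the two bids is on the grid, rounding preserves the winner and changes the payment by at most $\eta$.

**Step 3: A finite game.** For $\zeta\in(0,1)$, define $G_\zeta$ as follows. Nature draws the cells from the prior, and each bidder learns her own. Values are replaced by their means given all cells. Duel bids are restricted to the grid. In each duel, nature declares the loser to be the winner with probability $\zeta$, and the state, payments and messages follow the declared winner.

This game is finite and has perfect recall, so it has a sequential equilibrium (Kreps and Wilson 1982). Write $m_j$ for $j$'s private history and $\mu$ for the equilibrium beliefs about the opponents' cells and private histories. For every own bid $b$ and observation $o$ extending $m_i$,

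$$
\mu(C,m'_{-i}\mid Q,m_i,b,o)\ \Pr(o\mid Q,m_i,b)=\Pr(C,m'_{-i},o\mid Q,m_i,b). \tag{9}
$$

Here $\Pr$ is computed from $\mu(\cdot\mid Q,m_i)$, the opponents' strategies and the chance moves. Identity (9) is Bayes' rule for completely mixed profiles, and it passes to their limits.

All games $G_\zeta$ share one tree. Let $(\sigma,\mu)$ be a limit point of these equilibria as $\zeta\to0$. Sequential rationality and (9) are closed conditions in $(\sigma,\mu,\zeta)$. Both therefore hold in $G_0$ at every information set of this tree.

**Step 4: The assessment.** In the original auction, let each bidder's memory be her private history with all duel bids rounded, both her own and those she observes. This is always a private history in the common tree, even after two off-grid bids, because nature can declare either winner. Let her play $\sigma$ and use the weights

$$
\lambda(C,m_{-i})=\mu(C,m_{-i}\mid Q,m_i)/\bar p_C .
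$$

This assessment is finite and has the correct initial weights.

In every scenario, the opponents bid on the grid. Fix $i$'s own bid $b$. By Step 2, her observation determines, and is determined by, the observation that her rounded bid produces in $G_0$. All new memories also agree with those in $G_0$. A nonzero $\lambda^{b,o}$ is thus the right side of (9), for the rounded bid and observation, divided by $\bar p_C$. By (9), it is proportional to the weights assigned next. So the assessment is Bayesian.

**Step 5: The loss.** Fix an assigned belief state and a pure continuation $\tau$. Bidder $i$ can imitate $\tau$ in $G_0$ by submitting its rounded bids while remembering the unrounded ones. The allocations are the same, and her total payment changes by at most $T\eta$.

Evaluated at $\bar\phi$, expression (3) uses exactly the beliefs and values of $G_0$. By sequential rationality in $G_0$, it is at most $T\eta$.

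The proof of Theorem 1(a) uses test types only through their feature vectors. Apply it to the single vector $\bar\phi$ with $c=1$. By (8),

$$
\varepsilon(Q)\le e_1:=(1+\eta)T\eta+(P+2)\eta .
$$

For any single test type $w\in Q$, taking $c=1$ and using (8) again gives

$$
\sup_{\theta\in Q}\Psi_{\{w\}}\big(\theta,\varepsilon(\{w\})\big)\le(1+\eta)e_1+(P+2)\eta .
$$

The right side is at most $\delta$ when $\eta$ is small enough. ∎
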